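\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[Inadmissibility of isotonic regression under exchangeability]
{The Isotonic Regression Estimator of Fourteen or More Order Restricted
Location Parameters Is Inadmissible Under Exchangeability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

We consider simultaneous estimation of $\theta_1\le\dots\le\theta_k$ from single observations $X_i=\theta_i+Z_i$, under the sum of squared errors loss, when nothing is known about the errors except that they are exchangeable. For every $k\ge14$ we construct one estimator whose risk never exceeds that of the isotonic regression estimator (IRE). Its risk is strictly smaller at every parameter point if the errors are i.i.d., unbounded and of finite variance. The guaranteed gain is extremely small, but for large $k$ it pays for a preliminary test. This gives estimators that keep the exact dominance and converge faster than the IRE. If $\theta_i=f(i/k)$ with $f'>0$, the risk falls from at least order $k^{1/3}$ to $O(\log\log k)$ for linear $f$ and, with a second estimator, to $O(k^{1/5})$ for $f\in C^2[0,1]$. These rates are for nondegenerate i.i.d.\ errors with mean zero and all moments finite. In the opposite direction, the IRE is admissible in the exchangeable model if $k\le3$, and for every $k$ if arbitrary mean zero errors are allowed. The cases $4\le k\le13$ remain open.

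\medskip\noindent\textbf{Keywords:} Distribution-free dominance; Exchangeable errors; Inadmissible estimators; Isotonic regression; Mixed estimators; Preliminary test estimators.

\section{\textbf{Introduction}}

Let $X=(X_1,\dots,X_k)=\theta+Z$, where the vector $\theta$ of location parameters is known to lie in $\Theta_0=\{\theta\in\R^k:\theta_1\le\dots\le\theta_k\}$, and the error vector $Z$ has an unknown exchangeable distribution. The errors may, for instance, be i.i.d.\ from any law. As another example, suppose that $k$ increasing doses are allotted at random to $k$ units, and that the $i$th dose adds $\theta_i$ to the fixed baseline response of its unit. The randomization alone then makes the errors exchangeable. We use the loss $\|a-\theta\|^2=\sum_i(a_i-\theta_i)^2$. The standard estimator is the isotonic regression estimator (IRE) $\hat\theta=\Pi X$, where $\Pi$ is the Euclidean projection onto $\Theta_0$; see Robertson et al.\ (1988) and van Eeden (2006).

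The decision theoretic study of two ordered parameters goes back to Katz (1963), who introduced mixed estimators, and to Blumenthal and Cohen (1968). Kumar and Sharma (1988) found the estimators that are admissible among mixed estimators of two normal means. Garg and Misra (2023) unified such results for general bivariate location and scale models. In their work, as in Katz's, the step from $X$ to the IRE is an improvement whatever the error law may be. Admissibility of the IRE, however, is obtained only within the one-parameter class of mixed estimators.

Among all estimators, the IRE is known to be inadmissible in particular models. For two normal means with known variance this follows from Sacks (1963), and explicit improvements follow from Shao and Strawderman (1996). Sackrowitz and Strawderman (1974) treated ordered binomial parameters. Shrinkage improvements on projections onto cones were given by Sengupta and Sen (1991) and Amirdjanova and Woodroofe (2004) for normal errors, and by Fourdrinier et al.\ (2006) for spherically symmetric errors. The last result is the closest to ours that we know, but the only spherically symmetric law with i.i.d.\ coordinates is the normal one. Fathi et al.\ (2022) study shrinkage without order restrictions under other conditions on the errors. For general exchangeable errors, Soloff et al.\ (2019) computed the risk of the IRE at constant $\theta$.

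A natural question is whether the IRE is as far as one can go without knowing the error law. There are reasons to expect so. Standard estimators are often admissible in nonparametric models (Joshi (1979), Meeden et al.\ (1985)). Moreover, our model provides no density, no known scale, and no replications from which a scale could be estimated.

We show that the answer is nevertheless negative for $k\ge14$. Section 2 collects the tools. In Section 3 we construct an estimator that dominates the IRE for all exchangeable errors at once. In Section 4 we show that, for large $k$, such an estimator can also follow a smooth fit closely enough to share its rate, up to an additive $O(\log\log k)$, under i.i.d.\ errors with all moments finite. Section 5 shows that the result of Section 3 fails for $k\le3$, and fails for every $k$ if exchangeability is simply dropped.

\section{\textbf{Some Useful Definitions and Results}}

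The error law is treated as part of the unknown parameter. Thus $\delta$ \emph{dominates} $\delta'$ over a class of error laws if the risk $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$ is at most $R(\theta,\delta')$ for every $\theta\in\Theta_0$ and every law in the class, with strict inequality in some case.

For $z\in\R^k$, let $P_z$ and $E_z$ refer to the model in which $Z$ is a uniformly random arrangement of the coordinates of $z$. Tied coordinates are regarded as labelled. Every exchangeable law is a mixture of the laws $P_z$.

We write $s(x)=\max_ix_i-\min_ix_i$, and $\Av[u,v]$ for the average of $x_u,\dots,x_v$. The $e_i$ are the unit vectors. \emph{Reflection} means reversing the order of the coordinates and changing their signs. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The first property below is standard (Robertson et al.\ (1988), Chapter 1).

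\head{P1.} $(\Pi x)_i=\max_{u\le i}\min_{v\ge i}\Av[u,v]=\min_{v\ge i}\max_{u\le i}\Av[u,v]$. In particular, $\Pi$ is a contraction in the maximum norm. The partial sums of $\Pi x$ form the greatest convex minorant of those of $x$, and the two agree at the end of each level set of $\Pi x$. Also,
\[
(\Pi x)_{i+1}-(\Pi x)_i\le(x_{i+1}-x_i)_+,\qquad \|\Pi x-\theta\|\le\|x-\theta\|\quad(\theta\in\Theta_0).
\]

\head{P2.} If $n$ numbers are arranged at random then, with probability at least $1/n$, every initial segment has average at least the overall average. Indeed, some cyclic shift of any arrangement has this property (Spitzer (1956)).

\medskip
The next result is taken from Adamczak et al.\ (2016), who derive it from an inequality of Talagrand (1995).

\head{Proposition 2.1.} Let $Z$ be a uniformly random arrangement of $z\in[0,1]^n$, and let $F$ be convex and $1$-Lipschitz. Then $P(|F(Z)-EF(Z)|\ge u)\le Ce^{-cu^2}$ for all $u>0$.

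\medskip
Now let $z\in\R^n$ be arbitrary, let $\sigma^2=\sum_i(z_i-\bar z)^2/(n-1)$, and let $Q$ be an orthogonal projection of rank $d$ that annihilates constant vectors. Then $E\|QZ\|^2=d\sigma^2$, and the proposition bounds the variance of $\|QZ\|$ by $Cs(z)^2$. Hence
\begin{equation}\label{conc}
P\big(\,\big|\|QZ\|-\sigma\sqrt d\,\big|>u\,s(z)\big)\le Ce^{-cu^2}.
\end{equation}

\head{Definition 2.1.} A \emph{window} is a set $W=\{a+1,\dots,a+14\}\subseteq\{1,\dots,k\}$. Let $x_W$ be the restriction of $x$ to $W$, and $\bar x_W$ its average. The window is \emph{balanced} at $x$ if
\[
\Av[u,a]\le\bar x_W\ \text{ for all } u\le a,\qquad \Av[a+15,v]\ge\bar x_W\ \text{ for all } v\ge a+15 .
\]
Rearranging the errors inside $W$ does not affect whether $W$ is balanced at $X$.

\head{Lemma 2.1.} Let $W$ be balanced at $x$, and let $\bar x_W+p_i$, $i\in W$, be the isotonic regression of $x_W$ alone. Then $(\Pi x)_i-\bar x_W$ lies between $p_i/k$ and $p_i$, for every $i\in W$.

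\begin{proof}
Take $\bar x_W=0$. By P1 there is $v\in W$, $v\ge i$, such that $\Av[u,v]\le p_i$ for all $u\in W$ with $u\le i$. For $u\le a$, the sum over $[u,v]$ is at most the sum over $[a+1,v]$, which is at most $(v-a)p_i$. So $(\Pi x)_i\le\max\{p_i,p_i/k\}$. Reflection gives $(\Pi x)_i\ge\min\{p_i,p_i/k\}$.
\end{proof}

\section{\textbf{A General Result for Inadmissibility of the Isotonic Regression Estimator}}

We shall modify the IRE on every balanced window. For $x\in\R^{14}$, let $p(x)$ be the isotonic regression of $(x_i-\bar x)_i$, and put
\[
T_n(x)=\sum_{i\le n}(x_i-\bar x)=\frac1{14}\sum_{i\le n<l}(x_i-x_l),
\]
\begin{equation}\label{r}
r(x)=p_{14}(x)-p_1(x)=\max_{1\le n\le14}\frac{-T_n(x)}{n}+\max_{0\le n\le13}\frac{-T_n(x)}{14-n}.
\end{equation}
The function $r$ is subadditive and positively homogeneous, and $0\le r\le s$. Let $x^\circ$ be obtained from $x$ by interchanging coordinates $6$ and $7$, and also coordinates $8$ and $9$.

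\head{Lemma 3.1.} Every $z\in\R^{14}$ with $s(z)=\rho>0$ has an arrangement $y$ such that
\[
y_8-y_7=\rho,\quad y_9\le y_6,\quad r(y^\circ)\le0.46\rho,\quad p_7(y)\le0\le p_8(y),\quad p_8(y)-p_7(y)\ge\frac{\rho}{350}.
\]

\begin{proof}
Take $\rho=1$, $\bar z=0$ and $z_1\le\dots\le z_{14}$. The assertion is invariant under reflection, so we may assume that $\nu=-z_1\le z_{14}$. Then $1/14\le\nu\le1/2$. Since $12z_3-2\nu\le0$, we have $z_3\le\nu/6\le1/12$. Split $z_4,\dots,z_{13}$ into two lists $J,J'$ of five numbers, each in decreasing order, and put
\[
y=(J,\ z_3,\ z_1,\ z_{14},\ z_2,\ J').
\]
Then $2T_7(y)=(z_1-z_{14})+(z_3-z_2)+\sum J-\sum J'$. If $J$ holds the five smallest numbers, this is at most $z_3-z_{14}\le-5/12$. If $J$ holds the five largest, it is at least $-1$. Pass from the first choice to the second by single exchanges, each of which changes $T_7$ by at most $1$. The last choice on the way with $T_7\le-0.02$ satisfies
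\[
-1.02\le T_7(y)\le-0.02 .
\]
Fix this choice. We have $T_6=T_7+\nu$, $T_5\ge T_7+5\nu/6$ and $T_8,T_9\ge T_7$. Also $T_n$ is concave on $[0,5]$ and on $[9,14]$, with $T_0=T_{14}=0$. Hence $T_n\ge T_7+0.02$ for $n\le6$, and $T_n\ge T_7$ for $n\ge8$. By P1, $p_7(y)\le-0.02/7=-1/350$ and $p_8(y)\ge0$.

Passing to $y^\circ$ changes only two partial sums, which become
\[
T_6(y^\circ)=T_7-z_3\ge-1.11,\qquad T_8(y^\circ)=T_7+z_2\ge-1.52 .
\]
By concavity, $T_n/n\ge T_5/5$ for $1\le n\le5$, and $T_n/(14-n)\ge T_9/5$ for $9\le n\le13$. The two maxima in \eqref{r} are therefore at most $1.02/5$ and $1.52/6$. Their sum is less than $0.46$.
\end{proof}

We now define the modification. Put $M=14!$, $N=10^8$ and
\[
\beta_1=\frac1{6400Mk},\qquad \beta_2=\frac{\beta_1}{9800M\,140^N},\qquad \eta=\frac{\beta_2}{120},\qquad A=\frac{18M\beta_1}{\eta}.
\]
Note that $A$ does not depend on $k$. For $x\in\R^{14}$, let $D(x)=x_8-x_7$ and
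\begin{gather*}
\mathcal V=\{x:r(x)\le0.47s(x)\},\qquad
\mathcal S=\{x:D(x)>0,\ r(x^\circ)\le0.47D(x),\ x_9-x_6\le\eta D(x)\},\\
\varphi(x)=x_1-x_{14}+\frac1{2000}\sum_{n=1}^{13}T_n(x),\qquad
\psi(x)=s(x)\Big(\frac{\varphi(x)_+}{2s(x)}\Big)^N,
\end{gather*}
with $\psi(x)=0$ if $s(x)=0$. Since $|T_n|\le n(14-n)s/14$, we have $|\varphi|\le1.02s$, and so $\psi\le\min\{s,\varphi_+\}$. Define
\[
\alpha_+=s\,1_{\mathcal V\cap\{D\le\eta s\}},\qquad \alpha_-=D\,1_{\mathcal S},\qquad
\beta=As\,1_{\{r=0\}}+\beta_1\psi+\beta_2s\,1_{\mathcal V}.
\]
If $W=\{a+1,\dots,a+14\}$ is balanced at $X$, set
\[
g_W=(\alpha_+-\alpha_-)(X_W)\,(e_{a+8}-e_{a+7})+\beta(X_W)\,(e_{a+14}-e_{a+1}).
\]
Otherwise set $g_W=0$.

The term $\alpha_+$ separates two fitted values that are tied or nearly so, as Katz's mixed estimators with coefficient below $1/2$ do. The term $\alpha_-$ draws two fitted values together. Moving an estimate off the boundary is a known device (Charras and van Eeden (1991)), and so is the use of a perturbation of varying sign (Shao and Strawderman (1996)). Here the two moves are matched by an interchange of errors, so that no density is needed. The term $\beta$ covers the remaining costs when $\theta_W$ is not nearly constant.

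\head{Lemma 3.2.} Fix $\theta\in\Theta_0$, a window $W$, the errors outside $W$, and the fourteen error values inside $W$. Suppose that $W$ is balanced. Put $t=s(\theta_W)$, $\rho=s(Z_W)$ and $\Gamma=\sum\ip{g_W}{\theta-\hat\theta}$, where sums run over the $M$ arrangements of the errors inside $W$. There is an absolute constant $c_0>0$ such that
\[
\Gamma\ge\frac{c_0}k\sum\|g_W\|^2,\qquad\text{and}\qquad \Gamma\ge\frac{c_0}kM\rho^2\ \text{ if } t\le0.95\rho .
\]

\begin{proof}
Number the coordinates of $W$ from $1$ to $14$, write $\theta$ for $\theta_W$, and let $x=X_W$. By translation we may take $\bar\theta=0$. Put $G=\hat\theta_8-\hat\theta_7$. By P1 and Lemma 2.1,
\[
0\le G\le D(x)_+,\qquad \hat\theta_{14}-\hat\theta_1\le r(x)\le s(x)\le t+\rho .
\]
If $t=\rho=0$, then $g_W=0$, so we exclude this case.

\smallskip
\emph{Step 1: an interchange of errors.} Let $x=\theta+y\in\mathcal S$ and $x'=\theta+y^\circ$. With $d=\theta_7-\theta_6\ge0$ and $d'=\theta_9-\theta_8\ge0$,
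\[
x'=x^\circ+d(e_7-e_6)+d'(e_9-e_8).
\]
Thus $s(x')\ge x'_9-x'_6=D(x)+d+d'$. Since $r(e_7-e_6)=r(e_9-e_8)=7/24$, subadditivity gives $r(x')\le0.47s(x')$. Further, $D(x')\le x_9-x_6\le\eta s(x')$. Hence
\begin{equation}\label{swap}
\alpha_+(\theta+y^\circ)\ge\alpha_-(\theta+y)\quad\text{for every arrangement } y .
\end{equation}
The map $y\mapsto y^\circ$ is a bijection, so $(\theta_8-\theta_7)\sum(\alpha_+-\alpha_-)\ge0$. Also $\alpha_+G\le\eta s^21_{\mathcal V}$. It follows that
\begin{equation}\label{five}
\Gamma\ge\sum\alpha_-G+At\sum_{r=0}s+\beta_1\sum\psi\,(t-r)+\beta_2\sum_{\mathcal V}s\,(t-r)-\eta\sum_{\mathcal V}s^2 .
\end{equation}
The first two terms are nonnegative.

\smallskip
\emph{Step 2: the decreasing arrangement.} Let $y^*$ be the decreasing arrangement of the errors, and $x^*=\theta+y^*$. We claim that, if $t>\rho/49$,
\begin{equation}\label{steep}
\sum\psi\,(t-r)\ge\frac{\rho\,\psi(x^*)}{1400}\ge\frac1{1400M}\sum\psi^2 .
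\end{equation}
Every arrangement satisfies $T_n(x)\le T_n(x^*)$ and $x_1-x_{14}\le x_1^*-x_{14}^*$. It also satisfies $s(x)\ge s(x^*)$. Indeed, one of the $i$ largest errors occupies a position $\ge i$, so that $\max_lx_l\ge x_i^*$, and the minimum is treated likewise. Hence $\varphi(x)\le\varphi(x^*)$ and $\psi(x)\le\psi(x^*)$. Since $\varphi(\theta)\le0$, we have $\varphi(x^*)\le1.02\rho$, and so $\psi(x^*)\le\varphi(x^*)_+/2\le\rho$. This gives the second inequality in \eqref{steep}.

For the first we may assume $\varphi(x^*)>0$. We have $T_n(y^*)\ge\rho/14$ for $1\le n\le13$, and $\theta_1\le-t/14\le-\rho/686$. Therefore
\[
p_1(x^*)\ge\min\{0,\theta_1+\rho/182\}\ge\theta_1+\rho/700,\qquad p_{14}(x^*)\le\theta_{14},
\]
and $t-r(x^*)\ge\rho/700$. By \eqref{r},
\[
r(x)-r(x^*)\le2\max_n\{T_n(x^*)-T_n(x)\}\le4000\{\varphi(x^*)-\varphi(x)\}.
\]
So $r(x)>t$ forces $\varphi(x)\le\{1-(3\cdot10^6)^{-1}\}\varphi(x^*)$, and then
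\[
\psi(x)\le e^{-100/3}\psi(x^*)\le\frac{\psi(x^*)}{1400M}.
\]
As $t-r\ge-\rho$, the negative terms of $\sum\psi(t-r)$ total at least $-\rho\psi(x^*)/1400$. The term at $x^*$ is at least $\rho\psi(x^*)/700$. This proves \eqref{steep}.

\smallskip
\emph{Step 3: the range $t\le0.95\rho$.} Here $s\le2\rho$, so $\|g_W\|^2\le C\rho^2$, and it suffices to show that $\Gamma\ge c\rho^2/k$. The last two terms of \eqref{five} total at least $-6M\beta_2\rho^2$, and the last three at least $-8M\beta_1\rho^2$.

(i) Let $t\le\eta\rho$. Take $y$ from Lemma 3.1 and $x=\theta+y$. Then $D(x)\ge\rho$, $x_9-x_6\le t$ and $r(x^\circ)\le0.46\rho+t$, so $x\in\mathcal S$. Since $|p_i(x)-p_i(y)|\le t$, Lemma 2.1 gives
\[
G\ge\frac{p_8(y)-p_7(y)}k-2t\ge\frac{\rho}{400k}.
\]
Hence $\Gamma\ge\rho^2/(400k)-8M\beta_1\rho^2=\rho^2/(800k)$.

(ii) Let $\eta\rho<t\le\rho/49$. Then $T_n(x^*)\ge\rho/14-7t/2\ge0$ for $1\le n\le13$, so $r(x^*)=0$. Also $s(x^*)\ge\rho/2$. Hence $\Gamma\ge A\eta\rho^2/2-8M\beta_1\rho^2=M\beta_1\rho^2$.

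(iii) Let $\rho/49<t\le0.95\rho$. Then $\varphi(x^*)\ge\rho-1.02t\ge0.03\rho$, so $\psi(x^*)\ge140^{-N}\rho$. By \eqref{steep}, $\Gamma\ge7M\beta_2\rho^2-6M\beta_2\rho^2=M\beta_2\rho^2$.

\smallskip
\emph{Step 4: the range $t>0.95\rho$.} Now $t\ge19s/39$ for every arrangement, so $t-r\ge s/60$ on $\mathcal V$. By \eqref{five} and \eqref{steep},
\[
\Gamma\ge\eta\sum_{\mathcal V}s^2+\frac{\beta_1}{1400M}\sum\psi^2 .
\]
By \eqref{swap}, $\sum\alpha_-^2\le\sum\alpha_+^2\le\sum_{\mathcal V}s^2$. Since $\{r=0\}\subseteq\mathcal V$, we get $\sum\|g_W\|^2\le C(\sum_{\mathcal V}s^2+\sum\psi^2)$, and the lemma follows.
\end{proof}

Put $g=\sum_Wg_W$ and $\varepsilon=c_0/(16k)$, and define
\[
B(\theta,z)=\sum_WE_z\big[s(Z_W)^2\,1\{W\text{ is balanced and }s(\theta_W)\le0.95s(Z_W)\}\big].
\]

\head{Theorem 3.1.} Let $k\ge14$ and $\delta=\Pi(\hat\theta+\varepsilon g)$. For all $\theta\in\Theta_0$ and $z\in\R^k$,
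\[
E_z\|\hat\theta-\theta\|^2-E_z\|\delta-\theta\|^2\ge\frac{c_0^2}{16k^2}B(\theta,z)\ge0 .
\]
Moreover, $B(\theta,z)>0$ whenever $s(z)>0$ and $\theta_k-\theta_1\le0.95s(z)$. Consequently, $\delta$ dominates the IRE over the class of all exchangeable error laws. If the errors are i.i.d., unbounded and of finite variance, then $R(\theta,\delta)<R(\theta,\hat\theta)$ for every $\theta\in\Theta_0$.

\begin{proof}
Let $F=E_z\ip g{\theta-\hat\theta}$. Each coordinate is changed by at most four windows, so $\|g\|^2\le4\sum_W\|g_W\|^2$. For each $W$, condition on the errors outside $W$ and apply Lemma 3.2. This gives $F\ge4\varepsilon E_z\|g\|^2$ and $F\ge c_0B(\theta,z)/k$. Therefore
\begin{equation}\label{slack}
E_z\big[2\varepsilon\ip g{\theta-\hat\theta}-4\varepsilon^2\|g\|^2\big]\ge\varepsilon F\ge\frac{c_0^2}{16k^2}B(\theta,z).
\end{equation}
By P1, the reduction in loss is at least $2\varepsilon\ip g{\theta-\hat\theta}-\varepsilon^2\|g\|^2$. This proves the first assertion.

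For the second, choose fourteen coordinates of $z$ that include its maximum and its minimum. If their average is at most $\bar z$, place them in the first window, and otherwise in the last. Arrange the others in decreasing order. The chosen window is then balanced, and $s(Z_W)=s(z)$. The remaining assertions follow by averaging over $z$.
\end{proof}

\head{Remark 3.1.} The estimator $\delta$ respects the order, is location and scale equivariant, and involves no feature of the error law. The errors need not have mean zero. The constant $c_0$ can be computed from the proof, but it is far too small for the gain to be seen in a simulation.

\subsection{Applications}

\head{Example 3.1.1.} Suppose that $k\ge14$ independent samples of equal size are drawn from $F(\cdot-\theta_i)$, $i=1,\dots,k$, with $F$ unknown. Apply the same location equivariant estimator, such as the mean or the median, to each sample. The resulting errors are i.i.d., so Theorem 3.1 applies to the IRE based on these estimators.

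\head{Example 3.1.2.} Let $Y_i=\tau_iV_i$, where $0<\tau_1\le\dots\le\tau_k$, $k\ge14$, and the $V_i$ are positive and exchangeable. Take the loss $\sum_i(\log a_i-\log\tau_i)^2$, and put $X_i=\log(bY_i)$ for any constant $b>0$. Then $(e^{\delta_i})_i$ dominates $(e^{\hat\theta_i})_i$ over all such scale models.

\section{\textbf{Dominating Estimators with Faster Rates of Convergence}}

For bounded $\theta$ and i.i.d.\ errors with mean zero and finite variance, the risk of the IRE is $O(k^{1/3})$ (Zhang (2002)). Smoothing gives better rates when $\theta$ is smooth (see, for example, Mammen (1991)). We now obtain such rates without increasing the risk at any $\theta$ or any exchangeable law. The test used below is of the chi-square type familiar from confidence balls (Baraud (2004)). Its errors are so rare that the gain in Theorem 3.1 pays for them.

Let $\tilde\theta$ be any estimator taking its values in a fixed linear subspace $\mathcal L\subseteq\R^k$ of dimension at most $k^{1/4}$. In the construction and the two lemmas, $k$ exceeds a sufficiently large absolute constant.

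Put $q=\lceil(\log k)^2\rceil$, $I=\{q+1,\dots,k-q\}$ and $n=|I|$. Divide $I$ into consecutive bins with lengths between $\sqrt k$ and $2\sqrt k$, and call all but the first and the last \emph{inner} bins. Let $H$ be the orthogonal projection onto the vectors that vanish outside $I$ and sum to zero. Let $Q$ be the projection onto those among them that are constant on each inner bin. Its rank $m$ is at most $5\sqrt k$. Write $s=s(X)$ and
\[
U=\|Q(X-\tilde\theta)\|^2-\frac m{n-1}\|(H-Q)X\|^2 .
\]
Let $\mathcal A$ be the event that the following four conditions hold:
\begin{itemize}
\item[(A1)] $\max_i|\tilde\theta_{i+1}-\tilde\theta_i|\le k^{-0.9}s$;
\item[(A2)] $U\le k^{0.28}s^2$;
\item[(A3)] $X_i-X_{i+1}>k^{-0.1}s$ for at least $160$ indices $i$;
\item[(A4)] $\|H(\tilde\theta-\hat\theta)\|\ge3k^{0.15}s$.
\end{itemize}
Define
\begin{equation}\label{star}
\delta^*=\Pi(\hat\theta+\varepsilon g+h),\qquad h=1_{\mathcal A}\,H(\tilde\theta-\hat\theta).
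\end{equation}

The first lemma shows that $B(\theta,z)$ is only polynomially small. Let $z_{(1)}\le\dots\le z_{(k)}$ be the ordered coordinates of $z$, and $\rho_0=z_{(k-39)}-z_{(40)}$.

\head{Lemma 4.1.} Suppose that some window with at least $66$ indices on each side satisfies $s(\theta_W)\le0.95\rho_0$. Then $B(\theta,z)\ge k^{-108}\rho_0^2$.

\begin{proof}
Call $z_{(41)},\dots,z_{(k-40)}$ the middle values, and put $b=z_{(k-39)}$. By reflection, we may assume that their average is at least $(z_{(40)}+b)/2$. Put $\rho_1=b-z_{(27)}\ge\rho_0$. Let $W=\{a+1,\dots,a+14\}$ be the leftmost window with $s(\theta_W)\le0.95\rho_1$. It has at least $66$ indices on its right. With $j=\min\{a,26\}$, consider the event that
\begin{itemize}
\item the $j$ positions just before $W$ receive $z_{(1)},\dots,z_{(j)}$;
\item $W$ receives $z_{(j+1)},\dots,z_{(j+13)}$ and $b$;
\item $z_{(j+14)},\dots,z_{(40)}$ and the $39$ largest values fall to the right of $W$.
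\end{itemize}
It has probability at least $k^{-106}$, and on it $s(Z_W)\ge\rho_1$.

On this event every observation to the left of $W$ is at most $\theta_{a+1}+z_{(j+1)}\le\bar X_W$. This is clear for the nearest $j$ positions. At a position $i\le a-26$ the error is at most $b$, and the choice of $W$ gives $\theta_i\le\theta_{a+1}-1.9\rho_1$, so the bound holds there too.

Put $w=(z_{(j+13)}+b)/2$. The errors in $W$ average at most $w$, and the prescribed errors on its right average at least $w$. By P2, with conditional probability at least $1/k$, the middle values on the right (if any) also average at least $w$. Given the set of errors on the right, P2 then shows that, with probability at least $1/k$, all their initial averages are at least $w$. In that case $\Av[a+15,v]\ge\theta_{a+14}+w\ge\bar X_W$ for all $v$, and $W$ is balanced.
\end{proof}

\head{Lemma 4.2.} For all $\theta\in\Theta_0$ and $z\in\R^k$ there is an event $\mathcal G$, with $P_z(\mathcal G^c)\le Ce^{-c(\log k)^2}$, on which the following hold.

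\noindent\textbf{(a)} With $v=Q(\theta-\tilde\theta)$, we have $\big|U-\|v\|^2\big|\le\frac12\|v\|^2+Ck^{1/4}(\log k)s^2$.

\noindent\textbf{(b)} Conditions (A1) and (A2) imply $\|H(\tilde\theta-\theta)\|\le k^{0.15}s$.

\begin{proof}
Put $t_0=\theta_{k-q+1}-\theta_q$. If $t_0>s$, each of the last $q$ errors is smaller than each of the first $q$ errors. This has probability at most $\binom{2q}q^{-1}\le2^{-q}$. Otherwise $s(Z_I)\le2s$.

Let $Q_1$ be the projection onto $Q(\operatorname{span}(\mathcal L,\theta))$, which has rank at most $k^{1/4}+1$. Put $\sigma^2=\|HZ\|^2/(n-1)$. Condition on the errors outside $I$ and apply \eqref{conc}, with $u=\log k$, to $Q$ and $Q_1$. We obtain an event $\mathcal G$ of the required probability on which $t_0\le s$, $\sigma\le2s$ and
\[
\big|\|QZ\|^2-m\sigma^2\big|\le Ck^{1/4}(\log k)s^2,\qquad\|Q_1Z\|^2\le Ck^{1/4}s^2 .
\]

(a) The oscillations of $\theta$ over the bins sum to at most $t_0$, so $\|(H-Q)\theta\|^2\le2\sqrt k\,s^2$. Hence $\|(H-Q)X-HZ\|\le Ck^{1/4}s$. The term subtracted in $U$ therefore differs from $m\sigma^2$ by at most $Ck^{1/4}s^2$. The first term of $U$ equals $\|v\|^2+2\ip v{Q_1Z}+\|QZ\|^2$, and $2|\ip v{Q_1Z}|\le\frac12\|v\|^2+2\|Q_1Z\|^2$. This proves (a).

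(b) By (a) and (A2), $\|v\|^2\le Ck^{0.28}s^2$. Let $\bar v_j$ be the average of $v$ over the $j$th bin, so that $\sqrt k\sum_j\bar v_j^2\le\|v\|^2$. Since $\theta$ is increasing, its oscillation over an inner bin is at most the difference of its averages over the two neighbouring bins. By (A1), the oscillation of $\theta-\tilde\theta$ over the inner bin $j$ is thus at most $|\bar v_{j-1}|+|\bar v_{j+1}|+8k^{-0.4}s$. Hence
\[
\|H(\theta-\tilde\theta)\|^2\le C\|v\|^2+Ck^{0.2}s^2\le k^{0.3}s^2 .\qedhere
\]
\end{proof}

\head{Theorem 4.1.} There is an absolute constant $k_0$ with the following property. Define $\delta^*$ by \eqref{star} for $k\ge k_0$, and put $\delta^*=\delta$ for $14\le k<k_0$.

\smallskip\noindent\textbf{(a)} For every $k\ge14$ and every $\tilde\theta$ as above, all conclusions of Theorem 3.1 hold for $\delta^*$, with $32$ in place of $16$. In particular, $\delta^*$ dominates the IRE over all exchangeable error laws.

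\smallskip\noindent\textbf{(b)} Let $k\to\infty$, the errors being i.i.d.\ from a fixed nondegenerate law with mean zero and all moments finite. Suppose that $1/(\Lambda k)\le\theta_{i+1}-\theta_i\le\Lambda/k$ for all $i$ and a fixed $\Lambda$. Suppose also that, with probability $1-O(k^{-2})$,
\begin{equation}\label{good}
\max_i|\tilde\theta_{i+1}-\tilde\theta_i|\le k^{-0.95}\qquad\text{and}\qquad\|\tilde\theta-\theta\|^2\le k^{0.27}.
\end{equation}
Then
\[
R(\theta,\delta^*)\le R(\theta,\tilde\theta)+O(\log\log k),\qquad\text{whereas}\qquad\liminf_{k\to\infty}k^{-1/3}R(\theta,\hat\theta)>0 .
\]

\begin{proof}
(a) Since $\|\varepsilon g+h\|^2\le4\varepsilon^2\|g\|^2+\frac43\|h\|^2$, the reduction in loss is at least
\[
\big[2\varepsilon\ip g{\theta-\hat\theta}-4\varepsilon^2\|g\|^2\big]+\Delta,\qquad\Delta=\tfrac23\|h\|^2-2\ip h{H(\tilde\theta-\theta)} .
\]
The expectation of the bracket is bounded below by \eqref{slack}. Off $\mathcal A$ we have $\Delta=0$. On $\mathcal A\cap\mathcal G$ we have $\Delta\ge0$, by (A4) and Lemma 4.2(b). In all cases $\Delta\ge-\frac32\|H(\tilde\theta-\theta)\|^2$.

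We may assume $P_z(\mathcal A)>0$. Consider any arrangement in $\mathcal A$. At most $78$ errors lie outside $[z_{(40)},z_{(k-39)}]$, so one of the pairs in (A3) avoids them. This gives $\rho_0>k^{-0.1}s$. One of the first $q$ errors and one of the last $q$ errors also lie in that interval, so $t_0\le s+\rho_0\le2k^{0.1}\rho_0$. With (A1), we get $\Delta\ge-k^2\rho_0^2$ on $\mathcal A$. Hence
\[
E_z\Delta\ge-Ck^2e^{-c(\log k)^2}\rho_0^2 .
\]
Since $t_0\le2k^{0.1}\rho_0$, one of $\lfloor n/14\rfloor$ disjoint windows in $I$ has $s(\theta_W)\le0.95\rho_0$. By Lemma 4.1, $B(\theta,z)\ge k^{-108}\rho_0^2$. So $E_z\Delta\ge-c_0^2B(\theta,z)/(32k^2)$ once $k$ exceeds an absolute constant.

\smallskip
(b) Constants may now depend on $\Lambda$ and on the error law. Call an event \emph{likely} if it has probability $1-O(k^{-2})$.

We first bound the loss of the IRE from below. Let $\ell=\lceil k^{2/3}\rceil$, and choose at least $ck^{1/3}$ disjoint intervals $(a,a+3\ell]$ in $I$. For each, consider the event
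\[
\sum_{a<i\le v}Z_i\ge3(4\Lambda+1)\sqrt\ell\qquad\text{for all }v\in(a+\ell,a+3\ell].
\]
These events are independent, and by Donsker's theorem their probabilities are at least $c$ for large $k$. Suppose that one of them occurs. If $\hat\theta$ is constant on $(a+2\ell,a+3\ell]$, its loss there is at least $c\ell^3/k^2\ge c$. Otherwise, the level set of each $i\in(a+\ell,a+2\ell]$ ends at some $v<a+3\ell$, and P1 gives
\[
\hat\theta_i\ge\Av[a+1,v]\ge\theta_{a+1}+(4\Lambda+1)/\sqrt\ell\ge\theta_i+1/\sqrt\ell .
\]
The loss on the interval is then at least $1$. By Hoeffding's inequality, $\sum_I(\hat\theta_i-\theta_i)^2\ge ck^{1/3}$ is likely. This proves the assertion about $R(\theta,\hat\theta)$.

Next put $\xi=n^{-1}\{\sum_I(\hat\theta_i-\theta_i)\}^2$. By P1, $\sum_i\hat\theta_i=\sum_iX_i$ and $|\hat\theta_i-\theta_i|\le\max_l|Z_l|$. So
\[
\xi\le n^{-1}\Big(\Big|\sum_iZ_i\Big|+2q\max_l|Z_l|\Big)^2 .
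\]
Hence $E\xi=O(1)$, and $\xi\le k^{0.1}$ is likely. It follows that $\|H(\hat\theta-\theta)\|\ge ck^{1/6}$ is likely.

It is also likely that $c\le s\le k^{0.01}$, and that $X_i-X_{i+1}>c$ for at least $160$ indices. Together with \eqref{good}, these facts give (A1), (A3) and (A4) for large $k$, and Lemma 4.2(a) gives (A2). Thus $\mathcal A$ is likely.

For $i\le q$, P1 gives
\[
\theta_1+\min_{v\ge i}\frac{Z_1+\dots+Z_v}v\le\hat\theta_i\le\theta_{2i}+\max_{u\le i}\frac{Z_u+\dots+Z_{2i}}{2i-u+1}.
\]
Averages form a reverse martingale, so Doob's inequality yields $E(\hat\theta_i-\theta_i)^2\le C/i$. The last $q$ coordinates are treated likewise. On $\mathcal A$,
\[
\|\hat\theta+h-\theta\|^2=\|H(\tilde\theta-\theta)\|^2+\xi+\sum_{i\notin I}(\hat\theta_i-\theta_i)^2 .
\]
Off $\mathcal A$ this loss is at most $\|Z\|^2$, and $E[\|Z\|^21_{\mathcal A^c}]=O(1)$ by the Cauchy--Schwarz inequality. Hence
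\[
R(\theta,\hat\theta+h)\le R(\theta,\tilde\theta)+O(\log q).
\]
By (a), $R(\theta,\delta^*)\le E\|Z\|^2$, so we may assume $R(\theta,\tilde\theta)=O(k)$. Since $E\|\varepsilon g\|^2=O(1/k)$, adding $\varepsilon g$ then changes the risk by $O(1)$. The final projection does not increase it.
\end{proof}

\head{Remark 4.1.} Our proof gives an enormous $k_0$. Part (b) is a statement about rates, and we make no claim about the size of the gain for moderate $k$.

\subsection{Applications}

Let $\theta_i=f(i/k)$, and let the errors be as in Theorem 4.1(b). In both examples the IRE has risk at least of order $k^{1/3}$. In both, $\delta^*$ is never worse than the IRE if the assumptions on $f$ or on the errors are false, provided that $\theta\in\Theta_0$ and the errors are exchangeable.

\head{Example 4.1.1.} Let $\tilde\theta$ be the least squares line. If $f$ is linear with positive slope, then \eqref{good} is likely and $R(\theta,\tilde\theta)=2\operatorname{Var}Z_1$. Thus $R(\theta,\delta^*)=O(\log\log k)$.

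\head{Example 4.1.2.} Divide the observations into $\lfloor k^{1/5}\rfloor$ consecutive groups of nearly equal size. For large $k$, let $\tilde\theta$ interpolate the group averages linearly between the midpoints of the groups, and extend it linearly at both ends. Let $f\in C^2[0,1]$ with $f'>0$. The bias is uniformly $O(k^{-2/5})$, and it is likely that all group averages of the errors are at most $k^{-0.39}$ in absolute value. So \eqref{good} is likely, and $R(\theta,\tilde\theta)=O(k^{1/5})$. Thus $R(\theta,\delta^*)=O(k^{1/5})$.

\section{\textbf{Admissibility of the Isotonic Regression Estimator for Small $k$ or Arbitrary Errors}}

For $k=2$, the mixed estimator $\delta_\alpha$ equals $x$ if $x_1\le x_2$, and equals $(\alpha x_1+(1-\alpha)x_2,\,(1-\alpha)x_1+\alpha x_2)$ otherwise. The IRE is $\delta_{1/2}$. In their examples with equal weights, Garg and Misra (2023) find that the estimators with $\alpha\le1/2$ are the admissible members of this class. Part (a) below shows that they are admissible among all estimators when the error law is unknown. The classes of error laws in this section include the discrete ones.

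\head{Theorem 5.1.} \textbf{(a)} For $k=2$ and $\alpha\le1/2$, no estimator dominates $\delta_\alpha$ over the exchangeable error laws with mean zero.

\noindent\textbf{(b)} For $k=3$, no estimator dominates the IRE over the same class.

\noindent\textbf{(c)} For every $k$, no estimator dominates the IRE over the class of all error laws with mean zero.

\begin{proof}
We use a stepwise Bayes argument, as in Meeden et al.\ (1985). Let $\delta_0$ be the estimator in question. Suppose that $\delta_0+d$ never has larger risk, so that
\[
E\big[\|d(X)\|^2-2\ip{d(X)}{\theta-\delta_0(X)}\big]\le0
\]
for each finitely supported law in the class. Call $x$ \emph{settled} once $d(x)=0$ has been shown. Take a prior on finitely many pairs of a parameter and such a law. If the posterior mean of $\theta$ equals $\delta_0(x)$ at every unsettled support point $x$, then averaging the inequality settles all support points. Taking $Z=0$ settles $\Theta_0$.

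(a) For $x\notin\Theta_0$, take $\theta=\delta_\alpha(x)$ and $Z=\pm(x-\theta)$ with equal probabilities. This law is exchangeable, and the other support point $2\theta-x$ lies in $\Theta_0$.

(b) Work in a plane $x_1+x_2+x_3=\text{constant}$, with errors that are random arrangements of a vector with sum zero. Choose coordinates so that $\Theta_0$ is the sector of angles $[0^\circ,60^\circ]$. The permutations act as the group generated by the reflections in its two edges. The problem is symmetric about the bisector of this sector.

Let $x=(p,-b)$ have angle $-\omega$, where $0^\circ<\omega<90^\circ$. Then $\Pi x=(p,0)$. Put $\theta_\pm=(p\pm b/\sqrt3,0)$. Under $\theta_\pm$, with $Z$ a random arrangement of $x-\theta_\pm$, the observation is uniform on
\[
x,\qquad(p,b),\qquad(p\pm\sqrt3\,b,0).
\]
For $\omega=60^\circ$ we have $\theta_-=0$. Equal prior weights on $\theta_\pm$ then settle $x$ and $(-2p,0)$, and hence the whole negative axis. The same prior now settles every $x$ with $\omega<60^\circ$. By symmetry, all angles in $[-60^\circ,120^\circ]$ are settled.

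For $60^\circ<\omega<90^\circ$, mix the model $\theta_+$ with the model in which $\theta=0$ and $Z$ is a random arrangement of $x$. Choose the weights so that the posterior mean at $x$ is $(p,0)$. The other unsettled support points have angles $120^\circ+\omega$ and $240^\circ-\omega$. At these, both $\Pi$ and the posterior mean vanish. By symmetry, all angles in $(-90^\circ,150^\circ)$ are settled. At every remaining point $\Pi x=0$, and the models with $\theta=0$ settle these.

(c) If $x$ is decreasing, then $\theta=\Pi x$ is constant and $2\theta-x\in\Theta_0$. So $Z=\pm(x-\theta)$ settles $x$. For a general $x$, put $\theta=\Pi x$ and write $\theta-x=y-y'$, where $y$ and $y'$ are strictly increasing. Let $Z$ take the values $x-\theta$, $\lambda y$ and $-\lambda y'$ with probabilities proportional to $\lambda$, $1$ and $1$. Then $EZ=0$. The point $\theta+\lambda y$ is increasing, and for large $\lambda$ the point $\theta-\lambda y'$ is decreasing. Both are settled, and hence so is $x$.
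\end{proof}

\head{Remark 5.1.} By Theorems 3.1 and 5.1, the smallest $k$ for which the IRE is inadmissible over the exchangeable laws lies between $4$ and $14$. We have not determined it. We also do not know whether the IRE can be dominated over all mean zero errors that are independent but not identically distributed.

\section*{\textbf{References}}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamczak, R., Chafa\"i, D. and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. \emph{Random Structures Algorithms} 48, 454--479.

Amirdjanova, A. and Woodroofe, M. (2004). Shrinkage estimation for convex polyhedral cones. \emph{Statist. Probab. Lett.} 70, 87--94.

Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.

Blumenthal, S. and Cohen, A. (1968). Estimation of two ordered translation parameters. \emph{Ann. Math. Statist.} 39, 517--530.

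Charras, A. and van Eeden, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces. \emph{Canad. J. Statist.} 19, 121--134.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Ann. Statist.} 50, 2737--2766.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2006). Estimation of a location parameter with restrictions or ``vague information'' for spherically symmetric distributions. \emph{Ann. Inst. Statist. Math.} 58, 73--92.

Garg, N. and Misra, N. (2023). Isotonic regression estimators for simultaneous estimation of order restricted location/scale parameters of a bivariate distribution: a unified study. arXiv:2301.00690.

Joshi, V. M. (1979). Joint admissibility of the sample means as estimators of the means of finite populations. \emph{Ann. Statist.} 7, 995--1002.

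Katz, M. W. (1963). Estimating ordered probabilities. \emph{Ann. Math. Statist.} 34, 967--972.

Kumar, S. and Sharma, D. (1988). Simultaneous estimation of ordered parameters. \emph{Comm. Statist. Theory Methods} 17, 4315--4336.

Mammen, E. (1991). Estimating a smooth monotone regression function. \emph{Ann. Statist.} 19, 724--740.

Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. \emph{Ann. Statist.} 13, 811--817.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

Sackrowitz, H. and Strawderman, W. (1974). On the admissibility of the M.L.E. for ordered binomial parameters. \emph{Ann. Statist.} 2, 822--828.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.} 34, 751--768.

Sengupta, D. and Sen, P. K. (1991). Shrinkage estimation in a restricted parameter space. \emph{Sankhy\=a A} 53, 389--411.

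Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. \emph{Statist. Sinica} 6, 259--274.

Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. \emph{Electron. J. Stat.} 13, 3243--3253.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.

van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Springer.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30, 528--555.

\endgroup
\end{document}
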